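# The Capacity Cost of Asynchronous Sampling in Channels with Cyclostationary Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shlezinger, Abakasanga, Dabora and Eldar conjectured that asynchronous sampling of a channel with cyclostationary Gaussian noise recovers the capacity of the analog channel. We consider bandlimited channels whose noise covariance is bounded above and below and is continuous in the timing phase. We optimize over all filter-bank samplers whose period is incommensurate with that of the noise, and determine the exact rate at which they reach the analog capacity. For the variance profiles that prompted the conjecture this rate is infinite, although synchronous samplers need only the Nyquist rate. We then find the capacity pre-log, as the thermal noise vanishes, at every sampling rate in two settings. For arbitrary cyclostationary Gaussian interference inside the signal band, an ideal multiband filter attains the optimal pre-log. For one linearly modulated Gaussian interferer, when the signal and the interferer each occupy an interval of frequencies, we give a closed form. It determines capacity to within a constant if both frequency responses are bounded away from zero on their intervals. In this second setting aliasing can be strictly beneficial, because it aligns the interference for all timing phases at once.

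## I. Introduction

A digitally modulated interferer is cyclostationary, and its clock is usually unrelated to that of the receiver it disturbs. Shlezinger, Abakasanga, Dabora and Eldar [1] studied the resulting sampled channel for memoryless Gaussian noise. They found that capacity depends on the sampling offset when the two periods are commensurate, and does not when they are incommensurate. This led them to conjecture that the asynchronous value is the capacity of the analog channel. Dabora and Abakasanga [2] later treated noise with memory. Both works fix a pointwise sampler, so they leave open how much a better front end could achieve.

Two neighboring problems are well understood. Without a sampling constraint, capacity in cyclostationary Gaussian noise is given by cyclic water-filling [3]. For stationary noise, Chen, Eldar and Goldsmith [4], [5] found the best linear sampler at every rate: it keeps the frequencies of highest signal-to-noise ratio, and aliasing brings no gain. In [6] they treated samplers that do not know which subbands are occupied, again in stationary noise. Cyclostationary interference differs because it is correlated across frequencies. A receiver can use this correlation to cancel it [7], but the canceller depends on the interferer's timing phase, which an asynchronous front end cannot follow.

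Here we optimize capacity over all asynchronous filter banks of a given total rate, under the assumptions of Section II. We obtain three results.

1. We find the exact rate needed to reach the analog capacity (Theorem 1). It is infinite for the variance profiles of [1]. Thus the conjecture fails in our model even if arbitrary prefiltering and any finite amount of oversampling are allowed.
2. For any cyclostationary Gaussian interference inside the signal band, we find the interference-limited pre-log at every sampling rate (Theorem 2).
3. For one linearly modulated Gaussian interferer, we find the pre-log at every rate for any relative position of the two bands, provided each is an interval (Theorem 3). The principle that aliasing should be suppressed fails here, by a factor that can approach two.

The main difficulty lies in the converses. The sampler may have any number of branches, may mix any frequencies, and may change with the noise level. The key to Theorem 3 is an inequality stating that a sampler which captures much of an edge of the interferer's band must admit a proportional amount of interference. The matching construction is a form of blind interference alignment [8], carried out by the sampler. Its use of consecutive shifts is reminiscent of index coding with neighboring side information [9].

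Section II sets up the problem, Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

We write $|S|$ for the measure of a set of frequencies or the size of a finite set, $\Pi_S$ for the ideal filter with passband $S$, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. A filter and its frequency response share a symbol. Logarithms are natural, and $a^+=\max\{a,0\}$. Null sets of frequencies are ignored.

## II. Problem Formulation

### A. The Analog Channel

Take the period of the noise as the unit of time. The complex baseband channel is
$$Y(t)=(HX)(t)+W(t-\phi).$$
The filter $H$ is bounded, and its band $B=\{\xi:H(\xi)\ne0\}$ is a bounded set of positive measure. The phase $\phi$ is known to the encoder and the decoder. The noise $W$ is zero-mean proper Gaussian, with covariance operator $K$ on $L^2(\mathbb R)$.

A bounded operator $R$ is *periodic* if it commutes with the unit time shift. It then acts on each coset of frequencies $u+\mathbb Z$, $u\in[0,1)$, as a matrix $R(u)$. Let $R_\phi$ denote its conjugate by the time shift $\phi$. For $R\ge0$, the trace per unit time is $\mathcal T(R)=\int_0^1\operatorname{tr}R(u)\,du$.

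We assume that $K$ is periodic, that $\kappa_1I\le K\le\kappa_2I$ with $\kappa_1>0$, and that $\phi\mapsto K_\phi$ is norm continuous. This covers the following models.

- *Memoryless noise.* Here $K$ is multiplication by a positive, continuous, periodic function $\sigma^2(t)$.
- *Bandlimited interference.* Here $K=\sigma^2I+K_0$, where $K_0\ge0$ is periodic and bandlimited.
- *Linear modulation.* Here $W$ is white noise of level $\sigma^2$ plus $\sum_mA_m\,g(t-m)$. The $A_m$ are i.i.d. standard proper Gaussian. The pulse $g\in L^2$ is either time-limited or has a bounded, compactly supported transform $G$.

### B. Samplers and Sampled Capacity

A sampler consists of a period $T_{\rm s}$ and kernels $q_1,\dots,q_M\in L^2(\mathbb R)$. It outputs $\langle Y,q_m(\cdot-nT_{\rm s})\rangle$ and has rate $M/T_{\rm s}$. It is *synchronous* if $T_{\rm s}$ is rational and *asynchronous* otherwise. For memoryless noise, one short integrator gives independent noise samples whose variances follow local averages of $\sigma^2(t)$. This is how the model of [1] arises here.

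As in [10, Ch. 8], the input for a block of length $\tau$ is supported on $[0,\tau]$ and has mean energy at most $P\tau$, where $P>0$. Let $I_\tau(\phi)$ be the largest mutual information between the input and the samples with $0\le nT_{\rm s}<\tau$. Following [5], we work with the information capacity
$$C(\phi)=\liminf_{\tau\to\infty}I_\tau(\phi)/\tau .$$
For $0<f<\infty$, let $C_{\rm sync}(f)$ and $C_{\rm async}(f)$ be its suprema over the synchronous and the asynchronous samplers of rate at most $f$.

### C. The Analog Capacity

Put $A=H^*K^{-1}H$. Let $\Sigma=(\mu-A^{-1})^+$, taken to be zero on $\ker A$, with $\mu$ chosen so that $\mathcal T(\Sigma)=P$. The analog capacity is the cyclic water-filling value (cf. [3], and Lemma A.1(c))
$$C_{\rm an}=\mathcal T\big(\log(I+A\Sigma)\big).$$
By data processing, no sampler exceeds it.

## III. Capacity with Optimized Samplers

### A. Synchronous Sampling

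We begin with a benchmark, which is a sampled form of the whitened matched filter.

**Proposition 1.** *If $f\ge|B|$, then $C_{\rm sync}(f)=C_{\rm an}$ for every $\phi$.*

*Proof:* See Appendix A. ∎

### B. Asynchronous Sampling

Let $R=K^{-1}H\Sigma^{1/2}$, and define
$$\Omega=\{u+j:\ \text{row } j \text{ of } R(u)\text{ is nonzero}\}.$$
This is the set of frequencies used by the filters matched, in the noise $W$, to the optimal input.

**Theorem 1.** *$C_{\rm async}(f)=C_{\rm an}$ if and only if $f\ge|\Omega|$.*

*Proof:* See Appendix A. In outline, an asynchronous sampler meets every phase, so it must nearly contain every time shift of the matched filters. These shifts span all signals with spectrum in $\Omega$. ∎

**Corollary 1.** *In each of the following cases, $C_{\rm async}(f)<C_{\rm an}$ for all finite $f$ and all $P>0$.*

1. *The noise is memoryless, and $\sigma^2(t)$ is not a ratio of trigonometric polynomials.*
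2. *The interferer is linearly modulated with a nonzero time-limited pulse, and $B$ is an interval of length at most $1$.*

*Proof:* If $|\Omega|<\infty$, then for almost every $u$ the vectors in the range of $R(u)$ have finite support. Also, $R(u)\neq0$ on a set of positive measure.

In case 1, $K(u)$ acts on Fourier series as multiplication by $\sigma^2(t)$. Hence some nonzero trigonometric polynomial, divided by $\sigma^2(t)$, is again a trigonometric polynomial. This is a contradiction.

In case 2, $K(u)=\sigma^2I+\mathbf g\mathbf g^*$ with $\mathbf g=(G(u+j))_j$. Since $G$ is entire, $\mathbf g$ has no zero entry for almost every $u$. A nonzero range of $R(u)$ is spanned by one column of $K(u)^{-1}$, and every such column has infinite support. ∎

### C. The Interference-Limited Regime

Now let $K=\sigma^2I+K_0$ with $K_0$, $H$ and $P$ fixed, and let $\rho=\sigma^{-2}\to\infty$. The pre-log is
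$$D(f)=\lim_{\rho\to\infty}\frac{C_{\rm async}(f)}{\log\rho}.$$
The sampler is optimized separately for each $\rho$. The existence of the limit is part of the next two theorems.

For a set of frequencies $S$, put $\operatorname{rk}(S)=\int_0^1\operatorname{rank}\,(\Pi_SK_0\Pi_S)(u)\,du$.

**Theorem 2.** *Let $K_0\ge0$ be any periodic operator with $K_0=\Pi_BK_0\Pi_B$. Then*
$$D(f)=\max_{S\subset B,\ |S|\le f}\big(|S|-\operatorname{rk}(S)\big).$$
*Ideal multiband filters, sampled without aliasing, approach this value.*

*Proof:* See Appendix B. ∎

The answer changes when the interferer extends beyond the signal band. Consider linear modulation with $G$ supported on an interval $J$ of length $L$, and let $B$ be an interval with $|B\cap J|>0$. Define
$$a=\sup(B\cap J)-\inf J,\qquad b=\sup J-\inf(B\cap J),\qquad w_0=|B\setminus J|,$$
and, for integers $N\ge1$,
$$e_N=\min\big\{(a-N+1)^+,\ (b-N+1)^+,\ (L-N)^+,\ (a-N)^++(b-N)^+\big\}.$$
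The pre-log of the analog channel is
$$D_{\rm an}=|B|-\big|\{u\in[0,1):\ \emptyset\ne J\cap(u+\mathbb Z)\subset B\}\big|.$$

**Theorem 3.** *Suppose that $G$ and $H$ are bounded, and that they are continuous and nonzero on $J$ and $B$, respectively, except at finitely many points. Then*
$$D(f)=\min\Big\{f,\ \ D_{\rm an},\ \ \inf_{N\ge1}\frac{(N-1)f+w_0+e_N}{N}\Big\}.\tag{1}$$
*If $|G|$ and $|H|$ are also bounded away from zero on $J$ and $B$, then $C_{\rm async}(f)=D(f)\log\rho+O(1)$.*

*Proof:* See Appendix C. In outline, suppose the sampled interference fills $r$ dimensions per unit time. Then $D+r\le f$. We show that also $D\le(N-1)r+w_0+e_N$, and eliminate $r$. For achievability, each group of $N+1$ branches folds shifted copies of the band so that the interference occupies a single dimension. ∎

### D. Discussion

The conjecture in [1] is not stated formally. We read it as saying that some asynchronous sampler of finite rate attains, or approaches, the capacity of the underlying bandlimited channel. The trapezoidal profiles of [1] are not analytic, so Corollary 1 refutes this. The refutation applies to real-valued channels too, since two independent copies of a real channel form a complex one. The offset invariance observed in [1] does hold for every asynchronous sampler (Lemma A.2), but it comes from averaging over phases and does not imply optimality.

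Theorem 3 is simplest for a narrowband signal. Suppose $B\subset J$, and suppose that for every $\xi\in B$ exactly $U$ points of $J\cap(\xi+\mathbb Z)$ lie below $\xi$ and exactly $U'$ lie above it. Then (1) reduces to
$$D(f)=\min\Big\{|B|,\ \frac{\nu}{\nu+1}f\Big\},\qquad \nu=\begin{cases}\min\{U,U'\}+1,&U\ne U',\\ U,&U=U'.\end{cases}$$
For $\nu\ge1$, asynchrony thus costs an oversampling factor of exactly $1+1/\nu$. A multiband filter without aliasing needs a factor of $2$, since it must keep a second frequency in each coset that it uses.

We do not determine $C_{\rm async}(f)$ exactly at a fixed noise level when $f<|\Omega|$. The pre-log for interference of higher rank that extends beyond the signal band also remains open.

## IV. Examples

Let $G$ and $H$ be flat on their bands. The table evaluates (1). In each row the synchronous samplers of Proposition 1 need only rate $|B|$.

| $J$ | $B$ | $D(f)$ | Least $f$ with $D(f)=D_{\rm an}$ |
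|---|---|---|---|
| $[0,\frac32]$ | $[0,\frac12]$ | $\min\{\frac12,\frac f2\}$ | $1$ |
| $[0,4]$ | $[1,2]$ | $\min\{1,\frac{2f}3\}$ | $\frac32$ |
| $[0,4]$ | $[\frac12,\frac54]$ | $\min\{\frac34,\frac{2f}3,\frac f2+\frac18\}$ | $\frac54$ |
| $[0,8]$ | $[3,4]$ | $\min\{1,\frac{4f}5\}$ | $\frac54$ |

The second row shows the mechanism. Take two disjoint narrow cells $\mathcal C_1,\mathcal C_2\subset[0,1)$, and let $Z_{v,j}$ be a sample of the band $\mathcal C_v+j$. Its interference is $z^j\zeta_v$, where $z$ rotates as the clocks drift. Only $Z_{v,1}$ carries a signal, say $x_v$. The three aliased samples $y_l=Z_{1,l}+Z_{2,l+1}$ are, apart from thermal noise,
$$y_0=x_2+\zeta,\qquad y_1=x_1+z\zeta,\qquad y_2=z^2\zeta,\qquad \zeta=\zeta_1+z\zeta_2 .$$
Three samples therefore give two clean symbols, whatever the value of $z$.

In the last row, the full pre-log needs rate $5/4$ with aliasing and rate $2$ without it. By Theorem 1, the exact analog capacity needs rate $8$.

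## V. Conclusions

In the Gaussian model considered here, asynchronous sampling is lossless exactly when its rate covers the whole spectrum of the matched filters. For memoryless noise this spectrum typically has infinite measure. When interference dominates, we found the complete trade-off between sampling rate and pre-log for in-band interference, and for one linearly modulated interferer with interval bands. In the latter case, deliberate aliasing can remove most of the cost of asynchrony.

## Appendix A: Proofs of Proposition 1 and Theorem 1

Let $E$ be multiplication by $1_{[0,\tau]}(t)$. Let $Q$ project onto the span of the kernels used in the block. Its rank $k$ is at most $f\tau+M$. Then
$$I_\tau(0)=\max\ \log\det\big(I+\Sigma_\tau^{1/2}A_Q\Sigma_\tau^{1/2}\big),\qquad A_Q=H^*Q(QKQ)^{-1}QH,$$
where the maximum is over $\Sigma_\tau=E\Sigma_\tau E\ge0$ with $\operatorname{tr}\Sigma_\tau\le P\tau$. Completing the square gives
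$$\langle x,(A-A_Q)x\rangle=\min_{y=Qy}\|K^{1/2}(K^{-1}Hx-y)\|^2,$$
and therefore
$$\kappa_1\|(I-Q)K^{-1}Hx\|^2\le\langle x,(A-A_Q)x\rangle\le\kappa_2\|(I-Q)K^{-1}Hx\|^2.\tag{A.1}$$

For a periodic operator $X$, the $(j,l)$ entry of $X_\phi(u)$ is $e^{-2\pi i(j-l)\phi}X(u)_{jl}$. Hence $\int_0^1X_\phi\,d\phi$ is the filter with response $X(u)_{jj}$ at the frequency $u+j$.

### A. Three Lemmas

Write $X\simeq X'$ if $\|X-X'\|_2^2=o(\tau)$. If moreover $\|X\|_2^2=O(\tau)$, then $XX^*-X'X'^*$ has trace norm $o(\tau)$. Exchanging $X$ and $X'$ in $\log\det(I+Z+XX^*)$, with $Z\ge0$, then costs $o(\tau)$.

The first lemma collects standard estimates of Szegő type.

**Lemma A.1.** *Let $X$ and $Z\ge0$ be periodic, with $\mathcal T(X^*X)$ and $\mathcal T(Z)$ finite. The following hold uniformly over time shifts of $X$ and $Z$.*

*(a) $XE\simeq EX$, and $\|XE\|_2^2=\tau\mathcal T(X^*X)+O(1)$.*

*(b) $\psi(EZE)\simeq\psi(Z)E$ for Lipschitz $\psi$ with $\psi(0)=0$.*

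*(c) $\operatorname{tr}F(EZE)=\tau\mathcal T(F(Z))+o(\tau)$ if $F(y)=y\tilde F(y)$ with $\tilde F\ge0$ continuous.*

*Proof:* On unit time intervals, $X$ is block Toeplitz with blocks $X_n$, and $\sum_n\|X_n\|_2^2=\mathcal T(X^*X)$. For integer $\tau$,
$$\|XE-EX\|_2^2=2\sum_n\min\{|n|,\tau\}\|X_n\|_2^2=o(\tau).$$
Moving the ends of $[0,\tau]$ by at most $1$ changes $XE$ and $EX$ by $O(1)$ in $\|\cdot\|_2$. This proves (a).

If $v=Ev$ is an eigenvector of $EZE$ with eigenvalue $y$, then $\|(\psi(Z)-\psi(y))v\|\le\operatorname{Lip}(\psi)\|(I-E)ZEv\|$. Summing over an eigenbasis and using (a) gives (b).

Part (c) for $F(y)=y$ follows from (a). For $F(y)=y^n$ with $n\ge2$, apply (b) to $\psi(y)=y^{n/2}$. The general case follows by approximating $\tilde F$ uniformly by polynomials. ∎

**Lemma A.2.** *For an asynchronous sampler, $C(\phi)$ is a constant $C$, and*
$$C\le\liminf_{\tau\to\infty}\bar I_\tau/\tau,\qquad \bar I_\tau:=\int_0^1I_\tau(\phi)\,d\phi.$$

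*Proof:* If $K_{\phi'}\le(1+\delta)K_\phi$, concavity of the logarithm gives $I_\tau(\phi')\ge I_\tau(\phi)/(1+\delta)$. So $C(\cdot)$ is continuous. Delaying the input shows that $I_\tau(\phi)\le I_{\tau+T_{\rm s}}(\phi+T_{\rm s})$, and so $C(\phi)\le C(\phi+T_{\rm s})$. Forward orbits of an irrational rotation are dense, so $C(\cdot)$ is constant. Fatou's lemma gives the bound. ∎

**Lemma A.3.** *Suppose the shifted kernels of a sampler form an orthonormal basis for the range of a periodic projection $\Pi$. Then*
$$C(0)\ge C_{\rm an}-\kappa_2\,\mathcal T\big(R^*(I-\Pi)R\big).$$

*Proof:* Use the input covariance $(1-O(1/\tau))E\Sigma E$. By (A.1),
$$I_\tau(0)\ge\log\det(I+\Sigma^{1/2}EAE\Sigma^{1/2})-\kappa_2\|(I-Q)K^{-1}HE\Sigma^{1/2}\|_2^2-o(\tau).$$
By Lemma A.1, the first term is $\tau C_{\rm an}+o(\tau)$, and $K^{-1}HE\Sigma^{1/2}\simeq RE\simeq ER$. Since the kernels are in $L^2$, those not used in the block have total energy $o(\tau)$ in $[0,\tau]$. Thus $(\Pi-Q)E\simeq0$, and $(I-Q)RE\simeq(I-\Pi)RE$. Now apply Lemma A.1(a). ∎

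### B. Achievability

For Proposition 1, we may take $\phi=0$. The ranks of the matrices $R(u)$ are bounded by some $d$, and their integral is at most $|B|$. Choose measurable orthonormal vectors $v_1(u),\dots,v_d(u)$ such that the first $\operatorname{rank}R(u)$ of them span the range of $R(u)$.

Approximate each set $\{u:\operatorname{rank}R(u)\ge l\}$ by a union of disjoint cells of length $1/T_{\rm s}$, of no larger total measure, where $T_{\rm s}$ is a large integer. To each such cell $\mathcal C$ assign the kernel
$$\hat q(u+j)=\sqrt{T_{\rm s}}\,v_l(u)_j\,1_{\mathcal C}(u).$$
The rate is at most $|B|$, and the loss in Lemma A.3 tends to zero. This proves Proposition 1.

For Theorem 1, suppose $|\Omega|\le f$. Approximate $\Omega$ by a union $S$ of disjoint intervals of length $1/T_{\rm s}$, with $T_{\rm s}$ irrational and $|S|\le f$. Use one ideal bandpass filter for each interval. Then $\Pi=\Pi_S$, and the loss again tends to zero.

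### C. Converse

Let $\gamma=\|A\|$ and $\psi(y)=(y-1/\mu)^+$, and define
$$\Phi(y)=\max_{p\ge0}\big(\log(1+py)-p/\mu\big).$$
Then $C_{\rm an}=P/\mu+\mathcal T(\Phi(A))$. With $A_\tau=EAE$ and $Z=E(A-A_Q)E$, we also have
$$I_\tau(0)\le P\tau/\mu+\operatorname{tr}\Phi(A_\tau-Z).$$
We claim that
$$\operatorname{tr}\Phi(A_\tau)-\operatorname{tr}\Phi(A_\tau-Z)\ge\frac1{4\gamma^3}\operatorname{tr}\big(\psi(A_\tau)^2Z\big).\tag{A.2}$$

Let $(y_n,v_n)$ be the eigenpairs of $A_\tau$. For $s>0$, let $\Pi$ be the spectral projection of $A_\tau-Z$ on $(s,\infty)$. Then
$$\operatorname{tr}(A_\tau-s)^+-\operatorname{tr}(A_\tau-Z-s)^+\ge\operatorname{tr}(\Pi Z)+\sum_n(y_n-s)^+\|(I-\Pi)v_n\|^2\ge\frac{\operatorname{tr}\big((A_\tau-s)^+Z\big)}{2\gamma}.$$
The last step uses $\langle v,Zv\rangle\le2\langle\Pi v,Z\Pi v\rangle+2\gamma\|(I-\Pi)v\|^2$. Integrate over $s>1/\mu$. Since $\Phi'(y)=\psi(y)/y^2$, the function $\Phi-\psi^2/(2\gamma^2)$ is nondecreasing on $[0,\gamma]$, and (A.2) follows.

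Put $R'=K^{-1}H\psi(A)$ and $c=\kappa_1/(4\gamma^3)$. Apply (A.1), (A.2) and Lemma A.1 at each phase. Uniformly in $\phi$,
$$I_\tau(\phi)\le\tau C_{\rm an}-c\,\|(I-Q)ER'_\phi\|_2^2+o(\tau).$$
The phase average of $R'_\phi R_\phi'^*$ is a filter $m\ge0$, which is bounded and integrable. Since $R'(u)$ and $R(u)$ have the same range, $\{m>0\}=\Omega$. For every $\lambda>0$,
$$\operatorname{tr}\big((I-Q)EmE\big)\ge\operatorname{tr}\min\{EmE,\lambda\}-\lambda k.$$
Lemmas A.1(c) and A.2 now give
$$C_{\rm an}-C_{\rm async}(f)\ge c\lambda\Big(\int\min\{m/\lambda,1\}\,d\xi-f\Big).$$
As $\lambda\downarrow0$, the integral tends to $|\Omega|$. So the right side is positive for some $\lambda$ whenever $f<|\Omega|$. ∎

## Appendix B: Proof of Theorem 2

### A. A Common Upper Bound

Write $Q=V^*V$, where $V:L^2\to\mathbb C^k$ satisfies $VV^*=I$. For operators into $\mathbb C^k$, define
$$\Lambda(X_1,\dots,X_m)=\log\det\Big(I+\rho\sum_lX_lX_l^*\Big).$$
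This function is subadditive in its arguments. It increases by at most $O(k)$ if we multiply an argument on the right by a bounded operator, or replace two arguments by their sum.

From now on $\rho\ge2$. Terms written $O(\tau)$ have constants independent of $\rho$ and of the sampler, for all sufficiently large $\tau$.

Factor $(K_0)_\phi=\Gamma_\phi\Gamma_\phi^*$. For any $Z>0$,
$$\log\det(Z+X\Sigma_\tau X^*)\le\log\det(Z+XX^*)+\operatorname{tr}\Sigma_\tau,$$
because $(Z+XX^*)^{-1/2}X$ is a contraction. Hence
$$I_\tau(\phi)\le\Lambda(VHE,V\Gamma_\phi)-\Lambda(V\Gamma_\phi)+P\tau.\tag{B.1}$$
The right side is nonincreasing in $\Gamma_\phi\Gamma_\phi^*$.

### B. Converse

We use a variant of the diagonal scaling of Barthe [11] and Forster [12].

**Lemma B.1.** *Let $\mathcal I\subset\mathbb C^d$ be a subspace, and let $\operatorname{rank}(S)$ be the dimension of its projection on the coordinates $S$. Given $\lambda\in[0,1]$ and $\varepsilon>0$, there is a positive diagonal matrix $\Psi$ such that the diagonal $\pi$ of the orthogonal projection onto $\Psi\mathcal I$ satisfies*
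$$\sum_j(1-\lambda-\pi_j)^+<\max_S\big((1-\lambda)|S|-\operatorname{rank}(S)\big)+\varepsilon.$$

*Proof:* The case $\mathcal I=\{0\}$ is trivial. Otherwise let the columns of $X$ be a basis of $\mathcal I$, and let $\Psi=\operatorname{diag}(e^{y_j/2})$. Minimize
$$\log\det(X^*\Psi^2X)-(1-\lambda)\sum_jy_j$$
over $y\in[0,\ell]^d$. The $j$th partial derivative is $\pi_j-(1-\lambda)$. Thus $\pi_j<1-\lambda$ forces $y_j=\ell$, and $\pi_j>1-\lambda$ forces $y_j=0$.

Some open subinterval of $[0,\ell]$ of length $\ell/(d+1)$ contains no $y_j$. Let $S$ index the $y_j$ above it. The sum in the lemma then equals $(1-\lambda)|S|-\sum_{j\in S}\pi_j$.

By the Cauchy–Binet formula, $\sum_{j\in S}\pi_j$ is the mean of $|T\cap S|$ over row bases $T$, weighted by $|\det X_T|^2\exp\sum_{j\in T}y_j$. If $|T\cap S|<\operatorname{rank}(S)$, one exchange gives a basis whose weight is larger by a factor at least $c\,e^{\ell/(d+1)}$, where $c>0$ depends only on $X$. So the mean is $\operatorname{rank}(S)-o(1)$ as $\ell\to\infty$. ∎

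Fix $\lambda\in[0,1]$ and $\varepsilon>0$, and put
$$\theta(\lambda)=\max_{S\subset B}\big((1-\lambda)|S|-\operatorname{rk}(S)\big).$$
This maximum is taken separately in each coset. Apply the lemma to the range of $K_0(u)$, on the coordinates in $B$. Choosing rational diagonal entries makes $\Psi(u)$ measurable. Let $\Pi(u)$ be the resulting projection.

Outside a set of cosets of arbitrarily small measure, $\Psi(u)^{\pm1}$ are uniformly bounded and the nonzero eigenvalues of $K_0(u)$ are bounded below. On the exceptional cosets, reset $\Psi(u)=I$ and $\Pi(u)=0$. Set $\Psi=1$ off $B$. We obtain a boundedly invertible filter $\Psi$ and a periodic projection $\Pi\le\Pi_B$, with phase average $\pi$, such that
$$K_0\ge c\,\Psi^{-1}\Pi\Psi^{-1},\qquad\int\chi\le\theta(\lambda)+\varepsilon,\qquad\chi:=(1-\lambda-\pi)^+1_B.$$

In (B.1) we may therefore replace $\Gamma_\phi$ by $\sqrt c\,\Psi^{-1}\Pi_\phi E$. By Lemma A.1(a), $\Pi_\phi E\simeq E\Pi_\phi$ and $\Psi HE\simeq E\Psi H$. With $X=V\Psi^{-1}E\Pi_B$, this gives
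$$I_\tau(\phi)\le\Lambda(X)-\Lambda(X\Pi_\phi)+O(\tau).$$
Let $\Xi=\log(I+\rho X^*X)$, so that $\Lambda(X)=\operatorname{tr}\Xi$. Jensen's inequality, in an eigenbasis of the compression of $X^*X$ to the range of $\Pi_\phi$, gives $\Lambda(X\Pi_\phi)\ge\operatorname{tr}(\Pi_\phi\Xi)$. Averaging over $\phi$,
$$\bar I_\tau\le\lambda\operatorname{tr}\Xi+\operatorname{tr}(\chi\Xi)+O(\tau).$$

Here $\operatorname{tr}\Xi\le f\tau\log\rho+O(\tau)$. Also $X^*X\le c'Z$ with $Z=\Pi_BE\Pi_B$. Since the logarithm is operator monotone,
$$\Xi\le\log(I+c'\rho Z)\le Z\log(1+c'\rho)+c'\rho(Z-Z^2).$$
We have $\operatorname{tr}(\chi Z)=\tau\int\chi$, and $\operatorname{tr}(Z-Z^2)=o(\tau)$ by Lemma A.1(a). By Lemma A.2, the pre-log is at most $\lambda f+\theta(\lambda)$.

Only finitely many rank functions occur among the cosets. Hence the pairs $(|S|,|S|-\operatorname{rk}(S))$ form a convex polygon containing the origin. Linear programming duality shows that $\min_{\lambda\ge0}(\lambda f+\theta(\lambda))$ equals the maximum in Theorem 2. Since $\theta(\lambda)=0$ for $\lambda\ge1$, it suffices to take $\lambda\le1$.

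### C. Achievability

Approximate a maximizing set by a union $S$ of disjoint intervals of irrational length $1/T_{\rm s}$, with $|S|\le f$, and use ideal bandpass filters. The sampled channel is unchanged if $H$ and $K_0$ are replaced by $\Pi_SH$ and $\Pi_SK_0\Pi_S$. Let $A_S$ be the operator $A$ of this modified channel.

By Lemma A.3, the sampler attains the analog capacity of the modified channel. That capacity is at least $\mathcal T(\log(I+PA_S/|B|))$. In each coset, $A_S(u)$ dominates $\rho$ times a fixed positive semidefinite matrix, whose rank is the nullity of $K_0(u)$ restricted to $S\cap B$. Fatou's lemma gives a pre-log of at least $|S\cap B|-\operatorname{rk}(S\cap B)$. This is arbitrarily close to the maximum. ∎

## Appendix C: Proof of Theorem 3

We first prove the converse, then a rank inequality of Hall type, and finally construct the sampler.

A frequency shift gives $J=[0,L]$ and $B\cap J=[L-b,a]$. Complex conjugation, followed by a frequency shift, exchanges $a$ and $b$. Neither operation changes $C_{\rm async}(f)$.

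### A. Converse

For $y\in L^2[0,1)$, let $V_jy$ be the result of applying $V$ to the spectrum $G(\xi)y(\xi-j)1_{[j,j+1)}(\xi)$. Up to a unitary factor on the right,
$$V\Gamma_\phi=V(z):=\sum_{j\ge0}V_jz^j,\qquad z=e^{-2\pi i\phi}.$$
This is a polynomial in $z$. Put $\bar\Lambda=\int_0^1\Lambda(V(z))\,d\phi$. Since there are only $k$ samples, (B.1) gives
$$\bar I_\tau+\bar\Lambda\le f\tau\log\rho+O(\tau).\tag{C.1}$$

**Lemma C.1.** *For every $n\ge1$, $\Lambda(V_0,\dots,V_{n-1})\le n\bar\Lambda$.*

*Proof:* The matrix Fejér–Riesz theorem [13] states that a matrix trigonometric polynomial which is positive definite on the unit circle equals $\Theta\Theta^*$ there, for a polynomial $\Theta$ that is invertible on the closed disc. Apply it to $I+\rho V(z)V(z)^*$. The mean value property gives $\log|\det\Theta(0)|^2=\bar\Lambda$.

The function $\Theta^{-1}[\,I,\ \sqrt\rho\,V(z)\,]$ is analytic on the disc and has norm $1$ on the circle. Let $\mathsf T(\cdot)$ denote the lower triangular $n\times n$ block Toeplitz matrix of Taylor coefficients. The map $\mathsf T$ is multiplicative and sends this function to a contraction. Hence
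$$I+\rho\,\mathsf T(V)\mathsf T(V)^*\le\mathsf T(\Theta)\mathsf T(\Theta)^*.$$
The right side has determinant $e^{n\bar\Lambda}$. The left side is at least $I$, so its determinant is at least that of its last diagonal block. That block is $I+\rho\sum_{j<n}V_jV_j^*$. ∎

Call $\int_0^1\operatorname{rank}X(u)\,du$ the *rank density* of a periodic operator $X$. If it is at most $e$, then Lemma A.1(c) gives
$$\Lambda(VX_\phi E)\le e\tau\log\rho+O(\tau).\tag{C.2}$$
For $\eta>0$, let $B_\eta=\{\xi\in B\cap J:|G(\xi)|\ge\eta\}$ and $F=1_{B_\eta}H/G$. Then $H-GF$ has rank density $w_\eta:=|B\setminus B_\eta|$, which tends to $w_0$ as $\eta\to0$. We split $GF$ in two ways.

*Splitting at an edge.* The part of $GF$ above the frequency $N-1$ has rank density at most $(a-N+1)^+$. By Lemma C.1, the part below $N-1$ contributes at most $(N-1)\bar\Lambda+O(\tau)$ to $\Lambda(VHE)$. By subadditivity, the right side of (B.1) is at most $\Lambda(VHE)+P\tau$. Thus
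$$\bar I_\tau\le(N-1)\bar\Lambda+(w_\eta+e)\tau\log\rho+O(\tau)\tag{C.3}$$
holds with $e=(a-N+1)^+$. By symmetry it also holds with $e=(b-N+1)^+$.

*Splitting by periodic extension.* Let $\mathcal E$ restrict a spectrum to $[0,N)$ and extend it $N$-periodically over $J$. On each coset, a spectrum in the range of $\mathcal E_\phi$ is a combination of the sequences $((\omega z)^j)_j$ with $\omega^N=1$. Therefore
$$VG\mathcal E_\phi=\sum_{\omega^N=1}V(\omega z)X_\omega$$
for some contractions $X_\omega$, and
$$\Lambda\big(VG\mathcal E_\phi FE,\,V(z)\big)\le\sum_{\omega^N=1}\Lambda(V(\omega z))+O(\tau).$$
The sum has phase average $N\bar\Lambda$. By (B.1) and (C.2), inequality (C.3) holds with $e$ equal to the rank density of $G(I-\mathcal E)F$.

For a spectrum $y$ supported on $B\cap J$, the function $(I-\mathcal E)y$ is determined by the differences $y(\xi+N)-y(\xi)$, $\xi\in[0,L-N]$. These vanish unless $\xi\ge L-b$ or $\xi\le a-N$. So the rank density is at most
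$$\min\{(L-N)^+,\ (a-N)^++(b-N)^+\}.$$
For $N=1$, the rank on a coset is at most the dimension of its signal space modulo constant sequences. These dimensions integrate to $D_{\rm an}-w_0$.

Thus (C.3) holds with $e=e_N$, and also with $N=1$ and $e=D_{\rm an}-w_0$. Add $N-1$ times (C.1) to (C.3), apply Lemma A.2, and let $\eta\to0$. Together with (C.1) itself, this proves the upper bound in (1). If $|G|$ is bounded below, a fixed $\eta$ gives $w_\eta=w_0$, and the error is $O(1)$.

In either splitting, the first part has dimension at most $N-1$ in each coset, modulo constants. Applying the splittings to $1_{B\cap J}$ in place of $F$ therefore also shows that
$$D_{\rm an}-w_0\le N-1+e_N.\tag{C.4}$$

### B. A Rank Inequality

Assume $a\le b$, and let $\nu=\min\{\lceil a\rceil,\lceil b\rceil-1\}$. Then $e_N>0$ exactly when $N\le\nu$. If $\nu=0$ or $f\le w_0$, the right side of (1) is $\min\{f,w_0\}$, and only the interference-free band is needed. Assume otherwise, and write the right side of (1) as $w_0+D'$.

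Put $r_\nu=\min\{e_\nu,D'/\nu\}$, and define $r_{\nu-1}\ge0$ by
$$\nu r_\nu+(\nu-1)r_{\nu-1}=D'.$$
When $\nu=1$ we have $D'\le e_1$, and we take $r_0=0$. Let $r=r_\nu+r_{\nu-1}$, which equals either $D'/\nu$ or $(D'-e_\nu)/(\nu-1)$. The cases $N=\nu$ and $N=\nu+1$ of (1) and (C.4) give
$$w_0+D'+r\le f,\qquad r\le1.\tag{C.5}$$
Also $D'=r_\nu+(\nu-1)r\le w_1:=|B\cap J|$.

For $u\in[0,1)$, let $d_u=\lfloor L-u\rfloor$ and $\mathcal X_u=\{j:u+j\in B\cap J\}$. Let $\mathcal Q_N$ be the $N$-dimensional space of polynomials $q(x)$ of degree at most $N$ with $q(1)=0$.

Given subspaces $\mathcal U\subset\mathcal Q_\nu$ and $\mathcal U'\subset\mathcal Q_{\nu-1}$, take the span of the $x^h\mathcal U$ with $0\le h\le d_u-\nu$ and the $x^h\mathcal U'$ with $0\le h\le d_u-\nu+1$. Keep only the coefficients indexed by $\mathcal X_u$, and let $\delta_u$ be the dimension of the resulting space.

**Lemma C.2.** *For all such subspaces, $\int_0^1\delta_u\,du\ge r_\nu\dim\mathcal U+r_{\nu-1}\dim\mathcal U'$.*

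*Proof:* Adding $\mathcal U'+x\mathcal U'$ to $\mathcal U$ does not change $\delta_u$. So we may assume that $\mathcal U\supset\mathcal U'+x\mathcal U'$, and that $p=\dim\mathcal U\ge1$. Then $p'=\dim\mathcal U'\le p-1$. Put $s=L-\nu$.

The *order* of a nonzero polynomial or sequence is the position of its first nonzero entry. A space of dimension $p$ has exactly $p$ orders.

**Case 1: $a\le\nu$.** Here $e_\nu=\min\{a-\nu+1,\,b-\nu\}\le s$. Let $O$ and $O'$ be the sets of orders of $\mathcal U$ and $\mathcal U'$. They lie in $\{0,\dots,\nu-1\}$ and $\{0,\dots,\nu-2\}$, respectively. Counting the orders of shifts that fall in $\mathcal X_u$ gives
$$\int_0^1\delta_u\,du\ge\Big|[L-b,a]\cap\big((O+[0,s])\cup(O'+[0,s+1])\big)\Big|.$$
Each connected component of the union has the form $[l_1,l_2+s]$, with integers $0\le l_1\le l_2\le\nu-1$. It accounts for at most $l_2-l_1+1$ elements of $O$ and at most $l_2-l_1$ elements of $O'$. It therefore suffices that it meet $[L-b,a]$ in length at least $r_\nu+(l_2-l_1)r$. That length is at least
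$$\min\{l_2-l_1+s,\ \ l_2+b-\nu,\ \ a-l_1,\ \ w_1\}.$$
The first three entries are at least $l_2-l_1+e_\nu$, and the last is at least $r_\nu+(\nu-1)r$. Since $r\le1$, this settles the case.

In the remaining cases $\nu<a\le b\le\nu+1$. Put $\alpha=a-\nu$ and $\beta=b-\nu$, so that $e_\nu\le\min\{s,\alpha+\beta\}$. Let $\epsilon_1(u)$ and $\epsilon_2(u)$ be the indicators of $[0,\alpha]$ and of $[s-\beta,s]$ modulo $1$. With $h_u=d_u-\nu$,
$$\mathcal X_u=\{h_u+1-\epsilon_2,\ \dots,\ \nu-1+\epsilon_1\}.$$
Let $p_u$ be the dimension of $\mathcal U$ restricted to the coefficients $1-\epsilon_2,\dots,\nu-1+\epsilon_1$. Then $p_u=p-1$ if $\epsilon_1=\epsilon_2=0$ and $x^\nu-1\in\mathcal U$. Otherwise $p_u=p$.

**Case 2: $a>\nu$ and $s<1$.** For $u<s$ we have $\delta_u\ge p_u$, and $p_u=p$ on a subset of measure at least $\min\{s,\alpha+\beta\}$. For $u>s$ we have $\mathcal X_u=\{0,\dots,\nu-1\}$ and $\delta_u=p'$. Hence
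$$\int_0^1\delta_u\,du\ge e_\nu+(p-1-p')s+p'\ge r_\nu+(p-1-p')r_\nu+p'r=pr_\nu+p'r_{\nu-1}.$$

**Case 3: $a>\nu$ and $s\ge1$.** We use the following fact. For a $p$-dimensional space of sequences of length $n\ge c$, the windows of $c$ consecutive entries span a space of dimension at least $\min\{c,p\}$.

To see this, suppose that some $j\in\{1,\dots,c\}$ is not the order of any window. Then no sequence has its order in $[j,j+n-c]$. The orders below $j$ appear in the first window. Those above $j+n-c$ appear in the last window, at positions above $j$. This gives $p$ distinct orders.

Since $h_u\ge0$, the fact gives $\delta_u\ge\min\{|\mathcal X_u|,p_u\}$. If $p_u=p$ for almost all $u$, the integral is at least $\min\{w_1,p\}$, because $|\mathcal X_u|\in\{\lfloor w_1\rfloor,\lceil w_1\rceil\}$.

Otherwise $x^\nu-1\in\mathcal U$, and the intervals $[0,\alpha]$ and $[s-\beta,s]$ do not cover $[0,1)$. Thus $s-\beta>\alpha$, and any coset with $\epsilon_1=\epsilon_2=1$ has $h_u\ge1$. On such a coset, the windows of $x^\nu-1$ supply the first and last coordinate vectors. Applying the fact to the remaining coordinates gives $\delta_u\ge\min\{|\mathcal X_u|,p+1\}$. On every coset, therefore,
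$$\delta_u\ge\epsilon_1+\epsilon_2+\min\{\nu-1-h_u,\ p-1\}.$$
The function $h_u$ takes at most two consecutive integer values and has mean $s-1$. So the integral is at least $\min\{w_1,\,p-1+\alpha+\beta\}$.

Both bounds suffice, because $r_\nu\le\min\{1,\alpha+\beta\}$ and
$$pr_\nu+p'r_{\nu-1}\le r_\nu+(p-1)r\le\min\{w_1,\ p-1+r_\nu\}.\qquad∎$$

### C. Construction of the Sampler

We use the following result from the theory of noncommutative rank, which goes back to Amitsur and Cohn; see [14, Thm. 1.4, items 3 and 5].

> Let $\mathcal M$ be a linear space of maps between two finite-dimensional complex spaces. Suppose that $\dim\sum_{X\in\mathcal M}X\mathcal V\ge\dim\mathcal V$ for every subspace $\mathcal V$ of the domain. Then $\mathcal M\otimes\mathbb C^{n\times n}$ contains an injective map for some $n$.

It is stated in [14] for square matrices. The form above follows by adding a summand to the domain and allowing all maps on that summand.

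*Finite patterns.* Partition $[0,1)$ into finitely many intervals, called classes, on which $(d_u,\mathcal X_u)$ is constant. Let $m_1,m_2,\dots$ be their lengths. Lemma C.2 says that the vector $(m_1,m_2,\dots,r_\nu,r_{\nu-1})$ satisfies finitely many homogeneous linear inequalities with integer coefficients. The nonnegative solutions form a rational polyhedral cone. Hence this vector is a finite sum $\sum_g\lambda_g\mathbf n_g$, where $\lambda_g>0$ and each $\mathbf n_g$ is a nonnegative integer solution.

Read $\mathbf n_g$ as a *pattern*. It specifies a number of cells $v$ in each class, and a number of groups $\gamma$ of each degree $\nu_\gamma\in\{\nu,\nu-1\}$. Consider the maps
$$\bigoplus_\gamma\mathcal Q_{\nu_\gamma}\to\bigoplus_v\mathbb C^{\mathcal X_v},\qquad(q_\gamma)_\gamma\mapsto\Big(\sum_\gamma c_{\gamma v}\,q_\gamma\big|_{\mathcal X_v}\Big)_v,\tag{C.6}$$
where each $c_{\gamma v}$ is an arbitrary polynomial of degree at most $d_v-\nu_\gamma$.

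Given a subspace $\mathcal V$ of the domain, let $\mathcal U$ and $\mathcal U'$ be the spans of its components in the groups of degree $\nu$ and $\nu-1$. The $c_{\gamma v}$ vary independently, so the images of $\mathcal V$ span a space of dimension $\sum_v\delta_v$. Since $\mathbf n_g$ satisfies the inequalities, this is at least $\dim\mathcal V$.

Tensoring with $\mathbb C^{n\times n}$ replaces $\mathbf n_g$ by $n\mathbf n_g$. After rescaling $\lambda_g$, we may thus assume that each pattern has coefficients for which (C.6) is injective.

*The filters.* Suppose first that $|G|$ and $|H|$ are bounded below. Take a large irrational $T_{\rm s}$, and use $\lfloor\lambda_gT_{\rm s}\rfloor$ copies of pattern $g$. Realize all their cells as disjoint intervals $\mathcal C_v$ of length $1/T_{\rm s}$ in the proper classes. Define
$$Z_{v,j}[n]=\sqrt{T_{\rm s}}\int_{\mathcal C_v+j}\frac{\hat Y(\xi)}{G(\xi)}\,e^{2\pi i\xi nT_{\rm s}}\,d\xi,\qquad0\le j\le d_v.$$
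Group $\gamma$ has $\nu_\gamma+1$ branches, with outputs
$$y_{\gamma,l}[n]=\sum_v\sum_hc_{\gamma v,h}\,Z_{v,h+l}[n],\qquad0\le l\le\nu_\gamma,$$
where $c_{\gamma v,h}$ is the coefficient of $x^h$ in $c_{\gamma v}$. Each branch is one filter sampled with period $T_{\rm s}$. We also pack $B\setminus J$ with cells, of total length at most $\min\{f,w_0\}$, and give each its own bandpass branch. By (C.5), the total rate is at most $f$.

The interference in $Z_{v,j}[n]$ is $z_n^j\zeta_v[n]$, where $z_n=e^{2\pi i(nT_{\rm s}-\phi)}$ and $\zeta_v[n]$ does not depend on $j$. Hence the differences
$$y_{\gamma,l+1}[n]-z_ny_{\gamma,l}[n],\qquad0\le l<\nu_\gamma,$$
contain no interference.

*The achieved rate.* The transmitter pre-equalizes by $G/H$, so that the signal parts of the $Z_{v,j}[n]$, $j\in\mathcal X_v$, are independent Gaussian symbols. On $B\setminus J$ it pre-equalizes by $1/H$. A fixed small symbol variance meets the power constraint. Truncating the input to $[0,\tau]$ changes the signal matrix by $o(\tau)$ in squared Hilbert–Schmidt norm, and so costs $o(\tau)$.

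In each copy of a pattern, the differences equal $\mathsf M(z_n)$ times the symbols, plus thermal noise. Jointly over all copies and times, that noise has covariance at most a constant times $\sigma^2I$. The matrix $\mathsf M(z)$ is polynomial in $z$. Moreover, $\mathsf M(1)$ is the transpose of (C.6) in the bases $x^l(x-1)$, so it has full row rank. Some maximal minor $\Delta(z)$ is therefore a nonzero polynomial.

By Weyl's equidistribution theorem and the Cauchy–Binet formula, the copy contributes at least
$$\frac1{T_{\rm s}}\int_0^1\log\det\big(I+c\rho\,\mathsf M\mathsf M^*\big)(e^{2\pi it})\,dt\ge\frac1{T_{\rm s}}\Big(\sum_\gamma\nu_\gamma\log(c\rho)+\int_0^1\log|\Delta(e^{2\pi it})|^2\,dt\Big)$$
to the capacity. The last integral is finite, and $c>0$ does not depend on $T_{\rm s}$ or $\rho$. Each cell in $B\setminus J$ contributes at least $T_{\rm s}^{-1}\log(c\rho)$. Summing, and letting $T_{\rm s}\to\infty$ at fixed $\rho$, gives
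$$C_{\rm async}(f)\ge(w_0+D')\log\rho-O(1).$$
When $\nu=0$ or $f\le w_0$, the cells in $B\setminus J$ alone give $\min\{f,w_0\}\log\rho-O(1)$.

In the general case, delete small neighborhoods of the band edges and of the finitely many exceptional points, together with their integer translates. Do this so that each class, and $B\setminus J$, keeps a fraction at least $1-\varepsilon$ of its length. On what remains, $|G|$ and $|H|$ are bounded below. The same construction, with all densities multiplied by $1-\varepsilon$, achieves $1-\varepsilon$ times the right side of (1). Letting $\varepsilon\to0$ completes the proof. ∎
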